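# Convergence rates for the generalized mean-field delay control problem: a delay can cost one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the value $V$ of a generalized mean-field delay control problem with the value $V_N$ of $N$ cooperating agents who share all their information. The state space is the torus of dimension $n\ge3$, the control set is compact, and the initial data are i.i.d. The coefficients are bounded, and Lipschitz in the present and delayed states and in their laws for the 1-Wasserstein distance. No convexity is assumed. We first prove a uniform law of large numbers for control problems steered by one coordinator. It gives $|V-V_N|\le CN^{-1/(n+1)}$ when the diffusion coefficient, possibly degenerate, depends only on time and the present state. We then show that this exponent is optimal over this class: for every $\alpha>1/(n+1)$ there is a problem, with one constant delay chosen according to $\alpha$, such that $V-V_N\ge N^{-\alpha}$ for all large $N$. Thus a delay can destroy the empirical-measure rate $N^{-1/n}$. We recover that rate for constant nondegenerate diffusion. For controlled, delayed and law-dependent diffusion we obtain the rate $N^{-1/(n+2)}$, which we do not claim to be optimal.

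## 1. Introduction

This paper concerns the finite population behind the generalized mean-field delay control problem of Guo, Xiong and Zheng [13]. The state equation of that problem is
$$
\begin{cases}
dX^v_t=b(t,\Theta^v_t)\,dt+\sigma(t,\Theta^v_t)\,dB_t, & t\in[0,T],\\
X^v_t=\xi_t,\quad v_t=\eta_t, & t\in[-\delta,0],
\end{cases}\tag{1.1}
$$
where $\Theta^v_t=(X^v_t,X^v_{t-\delta},P_{X^v_t},P_{X^v_{t-\delta}},v_t,v_{t-\delta})$ and $P_X$ denotes the law of $X$. The cost and the value are
$$
J(v)=\mathbb E\Big[\int_0^Th(t,\Theta^v_t)\,dt+\Phi(X^v_T,P_{X^v_T})\Big],\qquad V=\inf_vJ(v).\tag{1.2}
$$
The model stands for $N$ agents with independent initial paths $\xi^i$ and noises $B^i$:
$$
dX^i_t=b(t,\Theta^i_t)\,dt+\sigma(t,\Theta^i_t)\,dB^i_t,\qquad
\Theta^i_t=(X^i_t,X^i_{t-\delta},\mu^N_t,\mu^N_{t-\delta},v^i_t,v^i_{t-\delta}),\tag{1.3}
$$
where $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$. A coordinator who observes all the agents minimizes
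$$
J_N(v^1,\dots,v^N)=\frac1N\sum_{i=1}^N\mathbb E\Big[\int_0^Th(t,\Theta^i_t)\,dt+\Phi(X^i_T,\mu^N_T)\Big].\tag{1.4}
$$
Let $V_N$ be the infimum. We ask how large $V-V_N$ can be. This measures what is lost when each agent uses a solution of (1.1)–(1.2) and ignores the others.

For optimality conditions with delay, Peng and Yang [19] introduced anticipated BSDEs, and Chen and Wu [6] used them as adjoint equations. Buckdahn et al. [3] derived mean-field BSDEs as limits of particle systems. The authors of [13] combined the two types of equation and gave necessary and sufficient conditions for (1.1)–(1.2) with a convex control domain. Nonconvex domains were treated by Meng et al. [17], and in a mean-field setting by Guatteri, Masiero and Wessels [12].

For the limit $N\to\infty$, Lacker [15] and Djete, Possamaï and Tan [8] proved convergence of values by compactness. Cardaliaguet et al. [4] obtained an algebraic rate for nonconvex Markovian problems, and Cecchin et al. [5] allowed degenerate and common noise. Daudin, Delarue and Jackson [7] asked whether the empirical-measure rate, which is $N^{-1/n}$ in dimension $n\ge3$, holds for Wasserstein-Lipschitz, semiconcave costs. Munoz [18] recently proved this, without semiconcavity, for $dX=v\,dt+\sqrt2\,dB$ on the torus.

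These rates rest on the Markov property, through a Hamilton–Jacobi equation or through an exchange of controls between agents at nearby positions. With a delay, such agents have different pasts and cannot be exchanged. Data depending on the law of the whole path are studied in [22] by passing from discrete to continuous time. In that generality no power of $N$ can be expected, because $N$ paths approximate Wiener measure only at a logarithmic rate. To our knowledge, no algebraic rate was known for the nonconvex problem (1.1)–(1.2).

We work on the torus of dimension $n\ge3$, with a compact control set and bounded Lipschitz data (Hypothesis 4.1). Theorem 5.1 states that
$$
-CN^{-1/n}\le V-V_N\le CN^{-1/(n+\kappa)},\qquad
\kappa=\begin{cases}0&\text{if $\sigma$ is constant and $\sigma\sigma^*$ is invertible},\\ 1&\text{if }\sigma=\sigma(t,x),\\ 2&\text{in general}.\end{cases}\tag{1.5}
$$
Theorem 5.2 states that the exponent $1/(n+1)$ in the second case is optimal, when the delay and the control set range freely. In the examples the noise is additive and degenerate, and the delay enters only through $v_{t-\delta}$ in the running cost. Problems of the same form without delay converge at the rate $N^{-1/n}$ (Remark 5.1).

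The additional dimension is time. At resolution $1/k$ there are $k^n$ cells, and the agents in one cell can jointly trace a word of $k$ bits. A delay lets the cost check afterwards that this word belongs to an error-correcting code. About $k$ agents can agree on a codeword that suits most of them, whereas a continuum of agents cannot. Coordination therefore remains profitable up to $N\approx k^{n+1}$.

The upper bound uses Dudley's chaining [9]. Its increment estimate is akin to the stability estimates for second order BSDEs [21], and the absorption of fluctuations by a negative term resembles the offset method of Rakhlin and Sridharan [20]. Feldman [11] used codes to obstruct uniform convergence in stochastic convex optimization. The sampling of a Fourier expansion in Lemma 3.2 follows an idea of Aharonov and Regev [1].

## 2. Preliminaries

We collect here the notation and the standard facts used later. Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, $n\ge3$, with distance $|x-y|$, and let $\mathcal P$ be its set of probability measures. Let $\mathbb L$ be the space of Lipschitz functions vanishing at $0$, and $\mathbb L_1=\{\psi\in\mathbb L:\operatorname{Lip}\psi\le1\}$. For a signed measure $\zeta$ of mass zero put $\|\zeta\|=\sup_{\psi\in\mathbb L_1}\zeta(\psi)$, so that $W_1(\mu,\mu')=\|\mu-\mu'\|$. We write
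$$
\rho=N^{-1/n},\qquad |f|_2=\Big(\int_0^T|f_t|^2dt\Big)^{1/2}.
$$
Constants $C,c>0$ may change from line to line and never depend on $N$.

The first lemma is the Fourier argument of Bobkov and Ledoux [2]. Put $\phi_l(x)=e^{2\pi\mathrm i\,l\cdot x}$ for $l\in\mathbb Z^n$.

**Lemma 2.1.** *Let $\zeta$ be a random signed measure of mass zero and total variation at most $C_0$, with $\mathbb E|\zeta(\phi_l)|^2\le C_0/N$ for all $l$. Then $\mathbb E\|\zeta\|^2\le C\rho^2$. This applies in particular to $\zeta=\frac1N\sum_i(\delta_{Z^i}-P_{Z^i})$ for independent $Z^i$.*

*Proof.* Gaussian smoothing at scale $\rho$ changes $\psi\in\mathbb L_1$ by at most $C\rho$ uniformly, and $\sum_l|l|^2|\hat\psi(l)|^2\le1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\zeta\|^2\le C\rho^2+\frac CN\sum_{l\ne0}|l|^{-2}e^{-\rho^2|l|^2}\le C\rho^2+\frac{C\rho^{2-n}}N\le C\rho^2.\qquad\square
$$

**Lemma 2.2.** *Let $Z_t=\int_0^t\beta_sds+\int_0^t\varsigma_sdB_s$ have bounded integrands, and let $Z^*_t=\sup_{s\le t}|Z_s|$. If $|\beta_t|+|\varsigma_t|\le C_0(Z^*_t+\mathbb EZ^*_t)+e_t$, then $\mathbb EZ^*_T\le C\,\mathbb E|e|_2$.*

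*Proof.* The process $f_t=Z^*_t+\mathbb EZ^*_t$ is nondecreasing. Hence $(\int_0^tf_s^2ds)^{1/2}\le af_t+a^{-1}\int_0^tf_sds$ for every $a>0$. Apply the Burkholder–Davis–Gundy inequality, take $a$ small, and use Gronwall's lemma. $\square$

The *entropy* of a set at scale $\varepsilon\in(0,1]$ is the logarithm of the least size of an $\varepsilon$-net in it. Allowing centers outside the set changes $\varepsilon$ by at most a factor of two.

**Lemma 2.3.** *The entropies of $(\mathbb L_1,\|\cdot\|_\infty)$ and $(\mathcal P,W_1)$ are at most $C\varepsilon^{-n}$.*

*Proof.* The first bound is the theorem of Kolmogorov and Tikhomirov [14]. For the second, let $m=\lceil1/\varepsilon\rceil^n$. By Lemma 2.1, every probability measure is within $C\varepsilon$ of an empirical measure of $m$ points. These may be moved to a fixed grid of $m$ points, and there are at most $4^m$ such measures. $\square$

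We also use three classical results.

* **McShane's extension.** A real $\Lambda$-Lipschitz function $f$ on a subset of a metric space has the $\Lambda$-Lipschitz extension $x\mapsto\inf_y\{f(y)+\Lambda\,d(x,y)\}$. For a separable subset the infimum is countable, so measurability in parameters is preserved.
* **The minimax theorem** [10]. Let $\mathcal X$ be convex and $\mathcal Y$ compact and convex. If $f$ is affine in each variable and continuous in $y$, then $\sup_y\inf_xf=\inf_x\sup_yf$.
* **The Gilbert–Varshamov bound** [16]. For every large even $k$ there is a subspace of $\mathbb F_2^k$ of dimension $k/2$ whose distinct elements have Hamming distance greater than $k/10$.

## 3. Basic properties of coordinated control problems

### 3.1. A uniform law of large numbers

Consider a one-player game with a finite action set. Nature first draws $w_0$. In each round $m=1,\dots,m_*$ the player chooses an action $a_m$, and then nature draws $w_m$. The draws are independent and have fixed laws $\pi_m$ on arbitrary measurable spaces. The outcome is $\omega=(w_0,a_1,w_1,\dots,a_{m_*},w_{m_*})$. For a bounded measurable $g$, let $\operatorname{val}(g)$ be the minimum of $\mathbb Eg(\omega)$ over all strategies.

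We say that $N$ copies of the game are *coordinated* if there is a filtration $(\mathcal G_m)$, with $\mathcal G_{-1}$ trivial, such that:

* the actions $a^i_m$ are $\mathcal G_{m-1}$-measurable;
* the vector $(w^i_m)_{i\le N}$ is $\mathcal G_m$-measurable, is independent of $\mathcal G_{m-1}$, and has law $\pi_m^{\otimes N}$.

The outcomes $\omega^i$ may be strongly dependent. We write $\bar g=\frac1N\sum_ig(\omega^i)$.

Define by backward induction
$$
Y^g_{m_*}=g,\qquad Q^g_m=\int Y^g_m\,\pi_m(dw_m),\qquad Y^g_{m-1}=\min_{a_m}Q^g_m .
$$
Then $Q^g_0=\operatorname{val}(g)$, and
$$
g-\operatorname{val}(g)=M^g+R^g,\qquad M^g=\sum_{m\ge0}(Y^g_m-Q^g_m),\qquad R^g=\sum_{m\ge1}(Q^g_m-Y^g_{m-1}).\tag{3.1}
$$
Every term of the regret $R^g$ is nonnegative.

**Lemma 3.1.** *If $\|g-g'\|_\infty\le\varepsilon$ and $|\lambda|\le1/2$, then*
$$
\mathbb E\exp\Big\{\frac N\varepsilon\Big[\lambda(\bar M^g-\bar M^{g'})-2\lambda^2(\bar R^g+\bar R^{g'})\Big]\Big\}\le e^{N\lambda^2}.
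$$

*Proof.* Put $y_m=(Y^g_m-Y^{g'}_m)/\varepsilon$ and $q_m=(Q^g_m-Q^{g'}_m)/\varepsilon$. Both lie in $[-1,1]$. Given $\mathcal G_{m-1}$, the variables $y_m(\omega^i)$ are independent with means $q_m(\omega^i)$. Hence
$$
\mathbb E\prod_{i=1}^N\prod_{m=0}^{m_*}\frac{1+\lambda y_m(\omega^i)}{1+\lambda q_m(\omega^i)}=1 .
$$
On $[-1,1]$ the function $f(x)=\lambda x-\log(1+\lambda x)$ satisfies $0\le f\le\lambda^2$ and $|f'|\le2\lambda^2$. The logarithm of one player's factor equals
$$
\frac\lambda\varepsilon(M^g-M^{g'})+f(q_0)-f(y_{m_*})+\sum_{m\ge1}\big(f(q_m)-f(y_{m-1})\big).
$$
Since $\sum_{m\ge1}|q_m-y_{m-1}|\le(R^g+R^{g'})/\varepsilon$, this is at least
$$
\frac\lambda\varepsilon(M^g-M^{g'})-\lambda^2-\frac{2\lambda^2}\varepsilon(R^g+R^{g'}).
$$
Summing over the players proves the lemma. $\square$

**Theorem 3.1.** *Let $\mathfrak G$ be a family of measurable functions with $|g|\le1$. Suppose its entropy for the supremum norm is at most $K\varepsilon^{-\gamma}$, where $K\ge1$, $\gamma>0$ and $\gamma\ne2$. Then for any $N$ coordinated copies of the game,*
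$$
\mathbb E\sup_{g\in\mathfrak G}\big(\operatorname{val}(g)-\bar g\big)\le C_\gamma\,(K/N)^{1/\max(\gamma,2)} .
$$
*The constant depends only on $\gamma$.*

*Proof.* We may assume $K\le N$. Let $\varepsilon_j=2^{-j}$, and let $j_*$ be the largest integer with $K\varepsilon_{j_*}^{-\gamma}\le N$. Sums over $j$ run from $1$ to $j_*$. Put $\lambda_j=c_\gamma(K\varepsilon_j^{-\gamma}/N)^{1/2}$, with $c_\gamma$ so small that $\sum_j\lambda_j\le1/8$.

Let $\mathfrak G_j$ be a smallest $\varepsilon_j$-net for $j\ge1$, and let $\mathfrak G_0=\{0\}$. Define
$$
Z_j=\max\Big\{|\bar M^f-\bar M^{f'}|-2\lambda_j(\bar R^f+\bar R^{f'})\ :\ f\in\mathfrak G_j,\ f'\in\mathfrak G_{j-1},\ \|f-f'\|_\infty\le3\varepsilon_j\Big\}.
$$
Lemma 3.1 with $\lambda=\pm\lambda_j$ gives
$$
\mathbb E\exp\big(N\lambda_jZ_j/(3\varepsilon_j)\big)\le2\exp\big(2K\varepsilon_j^{-\gamma}+N\lambda_j^2\big).
$$
By Jensen's inequality, $\mathbb EZ_j\le C\lambda_j\varepsilon_j$.

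Fix $g\in\mathfrak G$ and choose $g_j\in\mathfrak G_j$ within $\varepsilon_j$ of $g$. Write $M_j=\bar M^{g_j}$, $R_j=\bar R^{g_j}$ and $A=\sum_j|M_j-M_{j-1}|$. By (3.1), $M_j+R_j=\bar g_j-\operatorname{val}(g_j)$, and this differs from $M_{j_*}+R_{j_*}$ by at most $4\varepsilon_j$. Therefore
$$
R_j\le R_{j_*}+A+4\varepsilon_j,\qquad 0\le j\le j_* .
$$
It follows that
$$
A\le\sum_j\big(Z_j+2\lambda_j(R_j+R_{j-1})\big)\le\sum_j(Z_j+24\lambda_j\varepsilon_j)+\tfrac12(R_{j_*}+A).
$$
Since $M_0=0$, we obtain
$$
\operatorname{val}(g)-\bar g\le2\varepsilon_{j_*}+A-R_{j_*}\le2\varepsilon_{j_*}+2\sum_j(Z_j+24\lambda_j\varepsilon_j).
$$
The right side does not depend on $g$. Finally, $\varepsilon_{j_*}\le2(K/N)^{1/\gamma}$. The geometric sum $\sum_j\lambda_j\varepsilon_j$ is at most $C\varepsilon_{j_*}$ if $\gamma>2$, and at most $C(K/N)^{1/2}$ if $\gamma<2$. $\square$

### 3.2. A reward that favors small groups

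For even $k$, a *type* is a pair $\tau=(i,o)\in\{1,\dots,k/2\}\times\{0,1\}$. There are $k$ types. An agent of type $(i,o)$ will want to play a codeword whose $i$-th bit is $o$. We write $|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^k$.

**Lemma 3.2.** *For every large even $k$ there are signs $s_{\tau,l}$ and vectors $\chi_{\tau,l}\in\{-1,0,1\}^k$, $1\le l\le k^2$, such that*
$$
\Gamma(a,\tau)=k^{-2}\sum_{l=1}^{k^2}s_{\tau,l}\cos(\pi\,a\cdot\chi_{\tau,l}),\qquad a\in[0,1]^k,
$$
*has the following properties.*

(i) *$\Gamma\ge-\frac1{20}$. For any bits $o_1,\dots,o_{k/2}$ there is $c\in\{0,1\}^k$ with $\Gamma(c,(i,o_i))\ge\frac{19}{20}$ for all $i$.*

(ii) *For every $c\in[0,1]^k$,*
$$
\frac1k\sum_\tau\max_{a\in[0,1]^k}\Big\{\Gamma(a,\tau)-\frac{32}k|a-c|_1\Big\}\le\frac{11}{20}.
$$

*Proof.* Take a Gilbert–Varshamov code $\mathcal C$. After permuting coordinates, the first $k/2$ bits of a codeword can be prescribed freely. For $\tau=(i,o)$ let $A_\tau=\{c\in\mathcal C:c_i=o\}$.

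Using one family of independent uniform variables $U_i$, define random words $z(a)$ by $z_i(a)=\mathbf 1\{U_i<\sin^2(\pi a_i/2)\}$. Put
$$
\Gamma_0(a,\tau)=P(z(a)\in A_\tau).
$$
Then $\Gamma_0\ge0$, and $\Gamma_0(c,\tau)=1$ for $c\in A_\tau$.

Fix $c\in[0,1]^k$. At most one codeword lies within distance $k/20$ of $z(c)$. Let $E_\tau$ be the event that such a codeword exists and belongs to $A_\tau$. Each codeword lies in half of the sets $A_\tau$, so $\frac1k\sum_\tau P(E_\tau)\le\frac12$. Since $\mathbb E|z(a)-z(c)|_1\le\frac\pi2|a-c|_1$, Markov's inequality gives
$$
\Gamma_0(a,\tau)\le P(E_\tau)+\frac{10\pi}k|a-c|_1 .
$$
It therefore suffices to find $\Gamma$ with $|\Gamma-\Gamma_0|\le1/20$.

Write $A_\tau=c^\circ+\mathcal C'$ with $\mathcal C'$ a subspace, and let $y$ be uniform on the dual code of $\mathcal C'$. Then $\mathbf 1_{A_\tau}(z)=\mathbb E[s(-1)^{y\cdot z}]$, where $s=(-1)^{y\cdot c^\circ}$. Let $\chi_i=\pm y_i$ with independent fair signs. Because $\mathbb E(-1)^{z_i(a)}=\cos\pi a_i$,
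$$
\Gamma_0(a,\tau)=\mathbb E\Big[s\prod_{i:\,y_i=1}\cos\pi a_i\Big]=\mathbb E\big[s\cos(\pi\,a\cdot\chi)\big].
$$
Let $(s_{\tau,l},\chi_{\tau,l})$ be $k^2$ independent samples of $(s,\chi)$. Both $\Gamma$ and $\Gamma_0$ are $\pi k$-Lipschitz in $a$ for the maximum norm. So it is enough to have $|\Gamma-\Gamma_0|\le1/40$ on a grid of $(Ck)^k$ points, for all types. By Hoeffding's inequality this fails with probability at most $2k(Ck)^ke^{-k^2/3200}$, which is less than one for large $k$. $\square$

## 4. Formulation of the delay control problems and auxiliary estimates

Let $B$ be a $d$-dimensional Brownian motion, $\xi$ a continuous $\mathbb T^n$-valued process on $[-\delta,0]$, and $\vartheta$ a uniform variable on $[0,1]$, all independent. The filtration is generated by $B$ and $\mathcal F_0=\sigma(\xi,\vartheta)$. As in [13], the initial $\sigma$-field thus permits randomization.

The control set $U$ is a compact metric space, and $\eta$ is a deterministic Borel function. Admissible controls are progressively measurable and $U$-valued. In (1.3) the triples $(\xi^i,\vartheta^i,B^i)$ are independent copies of $(\xi,\vartheta,B)$, and every $v^i$ may use their joint filtration $(\mathcal F^N_t)$. Before time $0$, $X^i=\xi^i$ and $v^i=\eta$.

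**Hypothesis 4.1.** The functions $b,\sigma,h,\Phi$ are bounded by $L$, Borel in $t$, continuous in $(v,v_\delta)$, and $L$-Lipschitz in $(x,x_\delta,\mu,\mu_\delta)$, where measures carry the distance $W_1$.

Picard iteration gives unique strong solutions of (1.1) and (1.3). A bounded derivative in the measure, as assumed for the dynamics in [13], implies the $W_1$-Lipschitz property.

In this section we assume Hypothesis 4.1 and fix one of the three cases in (1.5). Constants depend only on $n,d,T,L$ and, if $\kappa=0$, on the least eigenvalue of $\sigma\sigma^*$.

**Lemma 4.1.** *Let $v$ be admissible for (1.1), and let $v^i$ be its copy built from $(\xi^i,\vartheta^i,B^i)$. Then $|J_N(v^1,\dots,v^N)-J(v)|\le C\rho$.*

*Proof.* Let $\tilde X^i$ be the corresponding independent copies of $X^v$, with empirical measure $\tilde\mu^N_t$. Then
$$
W_1(\mu^N_t,P_{X^v_t})\le\frac1N\sum_i|X^i_t-\tilde X^i_t|+W_1(\tilde\mu^N_t,P_{X^v_t}).
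$$
The last term has second moment at most $C\rho^2$ by Lemma 2.1. Doob's inequality and Gronwall's lemma give $\mathbb E\sup_t|X^i_t-\tilde X^i_t|^2\le C\rho^2$. The claim follows because the costs are Lipschitz. $\square$

For the opposite inequality we move the interaction from the dynamics into the cost. Let $t_j=jT/k$ for $0\le j\le k$, where
$$
k=\lceil N^{2/(n+2)}\rceil,\ \ \theta=k^{-1/2}\quad\text{if }\kappa=2,\qquad
k=\lceil N^{1/(n+\kappa)}\rceil,\ \ \theta=k^{-1}\quad\text{if }\kappa\le1 .
$$
In every case $\rho$ and $\theta$ are at most $N^{-1/(n+\kappa)}$.

For $t\in[t_j,t_{j+1})$ let $\Pi_t(x,\cdot)$ be $\delta_x$ if $\kappa=2$, and the law of $x+\int_{t_j}^t\sigma(s,x)dB_s$ if $\kappa\le1$. A vector $\nu=(\nu_0,\dots,\nu_k)\in\mathcal P^{k+1}$ defines a flow by
$$
\nu(t)=P_{\xi_t}\ \ (t<0),\qquad \nu(t)=\nu_j\Pi_t\ \ (t_j\le t<t_{j+1}),\qquad \nu(T)=\nu_k .
$$
Synchronous coupling shows that $\mu\mapsto\mu\Pi_t$ is $C$-Lipschitz for $W_1$. On vectors of signed measures of mass one we use the distance
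$$
d_k(\nu,\nu')=\|\nu_k-\nu_k'\|+\Big(\frac1k\sum_{j<k}\|\nu_j-\nu'_j\|^2\Big)^{1/2}.
$$

A *plan* is a progressively measurable triple $\mathfrak p=(v,\beta,\varsigma)$ with values in $U\times\{|\beta|\le L\}\times\{|\varsigma|\le L\}$. If $\kappa=0$ we require $\varsigma\equiv\sigma$. Its trajectory is
$$
Z_t=\xi_0+\int_0^t\beta_sds+\int_0^t\varsigma_sdB_s,\qquad Z=\xi\ \text{ on }[-\delta,0].
$$
For $f=b,\sigma,h$ put $f^{\mathfrak p,\nu}_t=f(t,Z_t,Z_{t-\delta},\nu(t),\nu(t-\delta),v_t,v_{t-\delta})$. Define
$$
\Delta(\mathfrak p,\nu)=|\beta-b^{\mathfrak p,\nu}|_2+|\varsigma-\sigma^{\mathfrak p,\nu}|_2,\qquad
G(\mathfrak p,\nu)=\int_0^Th^{\mathfrak p,\nu}_tdt+\Phi(Z_T,\nu_k)+\Lambda\,\Delta(\mathfrak p,\nu).
$$

**Lemma 4.2.** *There is a constant $\Lambda$ such that every plan of a single agent satisfies*
$$
\mathbb EG(\mathfrak p,\nu^{\mathfrak p})\ge V-C\theta,\qquad\text{where }\nu^{\mathfrak p}=(P_{Z_{t_j}})_{j\le k}.
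$$

*Proof.* Write $\nu=\nu^{\mathfrak p}$ and $\Delta=\Delta(\mathfrak p,\nu)$. We first show that
$$
\sup_tW_1(P_{Z_t},\nu(t))\le C(\theta+\mathbb E\Delta).\tag{4.1}
$$
Let $t\in[t_j,t_{j+1})$. If $\kappa=2$, use $\mathbb E|Z_t-Z_{t_j}|\le Ck^{-1/2}$. If $\kappa\le1$, then $Z_{t_j}+\int_{t_j}^t\sigma(s,Z_{t_j})dB_s$ has law $\nu(t)$ and differs from $Z_t$ by
$$
\int_{t_j}^t\beta_sds+\int_{t_j}^t\big(\varsigma_s-\sigma(s,Z_s)\big)dB_s+\int_{t_j}^t\big(\sigma(s,Z_s)-\sigma(s,Z_{t_j})\big)dB_s .
$$
The expected norms of these terms are at most $C/k$, $C\mathbb E\Delta$ and $C/k$. This proves (4.1).

Consequently $W_1(P_{X^v_t},\nu(t))\le\mathbb E|X^v_t-Z_t|+C(\theta+\mathbb E\Delta)$. Apply Lemma 2.2 to $X^v-Z$, lifted to $\mathbb R^n$, with
$$
e_t=|\beta_t-b^{\mathfrak p,\nu}_t|+|\varsigma_t-\sigma^{\mathfrak p,\nu}_t|+C(\theta+\mathbb E\Delta).
$$
It gives $\mathbb E\sup_t|X^v_t-Z_t|\le C(\theta+\mathbb E\Delta)$. Hence
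$$
V\le J(v)\le\mathbb E\Big[\int_0^Th^{\mathfrak p,\nu}_tdt+\Phi(Z_T,\nu_k)\Big]+C_1(\theta+\mathbb E\Delta),
$$
and we take $\Lambda=C_1$. $\square$

Fix this $\Lambda$. On every sample path, $G(\mathfrak p,\cdot)$ is bounded by a constant and is $\Lambda'$-Lipschitz for $d_k$, with $\Lambda'$ a constant. We extend it by McShane's formula to vectors of signed measures of mass one.

Next we attach to a plan random measures $m^{\mathfrak p}_j$ with mean $\nu^{\mathfrak p}_j$. They take values in deterministic convex sets $\mathcal K_j$, which we control by a seminorm $[\,\cdot\,]$ on test functions. If $\kappa\ge1$, let
$$
m^{\mathfrak p}_j=\delta_{Z_{t_j}},\qquad \mathcal K_j=\mathcal P,\qquad [\psi]=\|\psi\|_\infty .
$$
If $\kappa=0$, let $S_t\psi(x)=\mathbb E\psi(x+\sigma B_t)$ and $[\psi]=\int_0^T\|\nabla S_t\psi\|_\infty dt$. Note that $[\psi]\le C\|\psi\|_\infty$. Put
$$
m^{\mathfrak p}_j(\psi)=\mathbb ES_{t_j}\psi(\xi_0)+\int_0^{t_j}\nabla S_{t_j-s}\psi(Z_s)\cdot\beta_s\,ds,
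$$
$$
\mathcal K_j=\big\{P_{\xi_0+\sigma B_{t_j}}+\zeta\ :\ |\zeta(\psi)|\le L[\psi]\text{ for all continuous }\psi\big\}.
$$
In this case Itô's formula gives, for smooth $\psi$,
$$
\psi(Z_{t_j})-m^{\mathfrak p}_j(\psi)=S_{t_j}\psi(\xi_0)-\mathbb ES_{t_j}\psi(\xi_0)+\int_0^{t_j}\nabla S_{t_j-s}\psi(Z_s)\cdot\sigma\,dB_s .\tag{4.2}
$$
Thus in all three cases $\mathbb Em^{\mathfrak p}_j=\nu^{\mathfrak p}_j$, and $|(m-m')(\psi)|\le C[\psi]$ for $m,m'\in\mathcal K_j$.

Let $\mathcal K=\prod_j\mathcal K_j$ and $\Psi=\{\psi\in\mathbb L^{k+1}:\sum_j\operatorname{Lip}\psi_j\le2\Lambda'\}$. For $\nu\in\mathcal K$ and $\psi\in\Psi$ define
$$
g_{\nu,\psi}(\mathfrak p)=G(\mathfrak p,\nu)+\sum_{j=0}^k(m^{\mathfrak p}_j-\nu_j)(\psi_j).
$$
Set $\gamma=n$ if $\kappa\ge1$. If $\kappa=0$, set $\gamma=7/4$ for $n=3$ and $\gamma=n-1$ for $n\ge4$, so that $\gamma>n/2$. The choice of $k$ gives in each case
$$
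(k/N)^{1/\max(\gamma,2)}\le CN^{-1/(n+\kappa)}.\tag{4.3}
$$

**Lemma 4.3.** *The functions $g_{\nu,\psi}$ are bounded by $C$. Their entropy, for the supremum over all plans and sample paths, is at most $Ck\varepsilon^{-\gamma}$.*

*Proof.* Boundedness follows from $[\psi]\le C\operatorname{Lip}\psi$ on $\mathbb L$.

We claim that $(\mathcal K_j,\|\cdot\|)$ and $(\mathbb L_1,[\,\cdot\,])$ have entropy at most $C\varepsilon^{-\gamma}$. For $\kappa\ge1$ this is Lemma 2.3. Let $\kappa=0$, $\psi\in\mathbb L_1$ and $0<r\le1$. The bound $\|\partial_tS_tf\|_\infty\le C\|f\|_\infty/t$, applied to $f=\nabla\psi$, yields
$$
[\psi-S_r\psi]\le C\int_0^T\min(1,r/t)\,dt\le Cr\log(2/r).
$$
For any fixed $a>0$, removing the frequencies $|l|>r^{-1/2-a}$ changes $S_r\psi$ by $O(r)$ in Lipschitz norm. Fix $\gamma'\in(n/2,\gamma)$. Taking $a$ small, we obtain for each $\varepsilon$ a linear map $A:\mathbb L\to\mathbb L$ of rank at most $C\varepsilon^{-\gamma'}$ with $[\psi-A\psi]\le\varepsilon\operatorname{Lip}\psi$.

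If $|\zeta(\cdot)|\le L[\,\cdot\,]$, then also $\|\zeta-\zeta\circ A\|\le L\varepsilon$. So both sets lie within $C\varepsilon$ of a bounded set of dimension at most $C\varepsilon^{-\gamma'}$. Their entropies are at most $C\varepsilon^{-\gamma'}\log(2/\varepsilon)$, which proves the claim.

Given $\psi\in\Psi$, round $\operatorname{Lip}\psi_j$ up to a multiple $c_j$ of $2\Lambda'/(k+1)$, and write $\psi_j=c_j\varphi_j$ with $\varphi_j\in\mathbb L_1$. Then $\sum_jc_j\le4\Lambda'$, and there are at most $8^{k+1}$ possible vectors $(c_j)$. Replacing every $\varphi_j$ and every $\nu_j$ by a point of an $\varepsilon$-net changes $g_{\nu,\psi}$ by at most $C\varepsilon$. Counting the choices finishes the proof. $\square$

**Lemma 4.4.** *Let $\mathfrak p^1,\dots,\mathfrak p^N$ be plans adapted to $(\mathcal F^N_t)$, with trajectories $Z^i$ driven by $(\xi^i,B^i)$. Put $\nu^N_j=\frac1N\sum_i\delta_{Z^i_{t_j}}$. Then*
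$$
V\le\frac1N\sum_i\mathbb EG(\mathfrak p^i,\nu^N)+CN^{-1/(n+\kappa)}.\tag{4.4}
$$

*Proof.* Every plan is a limit, in $dt\otimes dP$-measure, of adapted step processes with finitely many values. Along such a sequence the trajectories converge uniformly in probability. The right side of (4.4) then converges, by Hypothesis 4.1 and bounded convergence. We may therefore assume that all the plans take values in one finite set and are constant on the intervals of one finite partition.

These plans are coordinated copies of a game as in Section 3.1. Here $w_0=(\xi,\vartheta)$, the action $a_m$ is the value of the plan on the $m$-th interval, and $w_m$ is the path of Brownian increments on that interval. Each $g_{\nu,\psi}$ is a measurable function of the outcome. By Theorem 3.1, Lemma 4.3 and (4.3),
$$
\mathcal E:=\sup_{\nu,\psi}\big(\operatorname{val}(g_{\nu,\psi})-\bar g_{\nu,\psi}\big)\qquad\text{satisfies}\qquad\mathbb E\mathcal E\le CN^{-1/(n+\kappa)},
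$$
with a constant independent of the partition and of the finite set.

Fix $\nu\in\mathcal K$. The laws of $(\xi,B,\mathfrak p)$ produced by one-player strategies form a convex set, because $\vartheta$ can be split into a coin toss and a new uniform variable. The set $\Psi$ is convex and compact for uniform convergence, and $\mathbb Eg_{\nu,\psi}$ is affine and continuous in $\psi$. The minimax theorem and Lemma 4.2 give
$$
\begin{aligned}
\sup_\psi\operatorname{val}(g_{\nu,\psi})&=\inf_{\mathfrak p}\Big\{\mathbb EG(\mathfrak p,\nu)+2\Lambda'\max_j\|\nu^{\mathfrak p}_j-\nu_j\|\Big\}\\
&\ge\inf_{\mathfrak p}\mathbb EG(\mathfrak p,\nu^{\mathfrak p})\ \ge\ V-C\theta .
\end{aligned}
$$
This holds for every $\nu\in\mathcal K$, so we may use it at the random point $\hat\nu=\frac1N\sum_im^{\mathfrak p^i}$. There the terms containing $\psi$ cancel in $\bar g_{\hat\nu,\psi}$. Hence, on every sample path,
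$$
V-C\theta\le\frac1N\sum_iG(\mathfrak p^i,\hat\nu)+\mathcal E .
$$

If $\kappa\ge1$, then $\hat\nu=\nu^N$ and (4.4) follows. Let $\kappa=0$. For $\psi=\phi_l$, the right side of (4.2) has second moment at most $1+C\int_0^T|l|^2e^{-c|l|^2s}ds\le C$. These variables are orthogonal for different agents. Lemma 2.1 gives $\mathbb E\|\nu^N_j-\hat\nu_j\|^2\le C\rho^2$. Thus $\mathbb Ed_k(\nu^N,\hat\nu)\le C\rho$, and (4.4) follows from the Lipschitz property of $G$. $\square$

## 5. Upper and lower bounds for the convergence rate

We now come to the two main results.

**Theorem 5.1** (Upper bounds). *Let $n\ge3$, let Hypothesis 4.1 hold, and let $\kappa$ be as in (1.5). Then for all $N\ge1$,*
$$
-CN^{-1/n}\le V-V_N\le CN^{-1/(n+\kappa)} .
$$
*If $v$ is $\varepsilon$-optimal for (1.2), its independent copies are $(\varepsilon+CN^{-1/(n+\kappa)})$-optimal for (1.4). The constant depends only on $n,d,T,L$ and, if $\kappa=0$, on the least eigenvalue of $\sigma\sigma^*$.*

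*Proof.* The left inequality follows from Lemma 4.1. For the right one, take any controls $v^1,\dots,v^N$, and let $\mathfrak p^i=(v^i,b(\cdot,\Theta^i),\sigma(\cdot,\Theta^i))$. Then $Z^i=X^i$ and $\nu^N_j=\mu^N_{t_j}$. We claim that
$$
\sup_t\mathbb EW_1(\mu^N_t,\nu^N(t))^2\le C(\theta^2+\rho^2).\tag{5.1}
$$
For $t<0$ this is Lemma 2.1. Let $t\in[t_j,t_{j+1})$. If $\kappa=2$, use $\mathbb E|X^i_t-X^i_{t_j}|^2\le C/k$. If $\kappa\le1$, then $X^i_t$ is within $C/k$ in $L^2$ of
$$
X^i_{t_j}+\int_{t_j}^t\sigma(s,X^i_{t_j})\,dB^i_s .
$$
Given $\mathcal F^N_{t_j}$, these points are independent, and the average of their laws is $\nu^N(t)$. Lemma 2.1, applied conditionally, proves (5.1).

By (5.1) and the Lipschitz property of the data,
$$
\frac1N\sum_i\mathbb EG(\mathfrak p^i,\nu^N)\le J_N(v^1,\dots,v^N)+C(\theta+\rho).
$$
Lemma 4.4 now gives the right inequality. Combining it with Lemma 4.1 gives the last assertion. $\square$

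For $\kappa=0$ the resulting bound on $|V-V_N|$ is optimal, by the quantization obstruction used in [7]. Take $b=h=0$, $\xi_0$ uniform and $\Phi=W_1(\mu,\mathrm{Leb})$. Then $V=0$ and $V_N\ge cN^{-1/n}$. We turn to the case $\kappa=1$.

**Theorem 5.2** (Optimality of the exponent $1/(n+1)$). *Let $n\ge3$, $T>0$ and $\alpha>1/(n+1)$. There are a delay $\delta\in(0,T)$, a compact box $U$ in a Euclidean space, initial data that are constant in time, and coefficients satisfying Hypothesis 4.1, of the form*
$$
b=b(t,v),\qquad\sigma=\sigma(t),\qquad h=h_0(t,x,v,v_\delta)+F(t,\mu),\qquad\Phi=0,
$$
*such that $V-V_N\ge N^{-\alpha}$ for all large $N$. None of these objects depends on $N$.*

*Proof.* The notation of Section 4 is not used here. Choose an even integer $D\ge2$ with $(1+2/D)/(n+1)<\alpha$. We construct the problem with $d=1$, $\delta=2$ and horizon $2(2D+5)$. Rescaling time then gives horizon $T$ and $\delta=T/(2D+5)$. Let $e_1$ be the first coordinate vector.

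*Step 1. Sites and types.* For each *level* $j\ge j_0$ put
$$
k_j=2^{Dj/2},\qquad r_j=\frac1{16j^2k_j},\qquad\varepsilon_j=\frac{2^{-j}}{k_j}.
$$
Take $j_0\ge10$ so large that $r_j\ge64\varepsilon_j$ and Lemma 3.2 applies to $k_j$ for all $j\ge j_0$. Denote its reward by $\Gamma_j$.

The *sites* of level $j$ are the $k_j^n$ points of $j^{-1}e_1+4r_j\{0,\dots,k_j-1\}^n$. Each such site $z$ carries the segment $I_z=z+[0,r_j]e_1$. This segment is at distance at least $3r_j$ from all other segments, and at least $1/(2j^2)$ from those of other levels. The initial path $\xi$ is constant and equal to a random site. Its level is $j$ with probability $p_j$ proportional to $j^{-2}$, and it is uniform within the level.

For level $j$, divide $\mathbb T^D$ into $k_j^2$ cubes of side $2^{-j}$. Let $l(\cdot)\in\{1,\dots,k_j^2\}$ number the cubes, and let $\tau(\cdot)$ assign each of the $k_j$ types to $k_j$ cubes. Define
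$$
w_j(x)=\prod_{i=1}^D\big(1-4\,|\{2^jx_i\}-\tfrac12|\big)^+,
$$
where $\{\cdot\}$ is the fractional part. This weight has mean $\bar w=4^{-D}$ on every cube, and Lipschitz constant at most $C2^j$. The parts of its support in different cubes are at least $2^{-j-1}$ apart. Under the uniform law, $w_j$ is independent of $l$ and $\tau$.

The *slots* of level $j$ are the intervals $[(i-\frac12)/k_j,\ i/k_j)$, $1\le i\le k_j$.

*Step 2. Noise and memory.* Period $m$ is $[2m,2m+2)$, for $0\le m\le2D+4$. Its second half is $Q_m=[2m+1,2m+2)$, and $t\in Q_m$ has *phase* $s=t-2m-1$. Let $\sigma(t)=e_1$ on the first halves of the periods $1,\dots,D$ and $D+3,\dots,2D+2$, and $\sigma(t)=0$ otherwise.

Embed $\mathbb T^n$ in $[-1,1]^{2n}$ by sines and cosines. This embedding is bi-Lipschitz. The control is $v=(u,a,y)$, where
$$
u\in[-1,1]^n,\qquad a\in[0,1],\qquad y\in\big([-1,1]^{2n}\times[0,1]\big)^{2D+5}.
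$$
The entries of $y$ are numbered $0,\dots,2D+4$. We take $\eta=0$.

For $t\in Q_m$, let $\hat y_t$ be $y_{t-2}$ with entry $m$ replaced by $(X_t,a_t)$. On every $Q_m$ the running cost contains the penalty
$$
\Lambda_0\,|y_t-\hat y_t|.\tag{5.2}
$$
This is the only place where the delay appears. Call a control *honest* if (5.2) vanishes identically. For an honest control, at a time in $Q_m$ of phase $s$, entry $i\le m$ records $(X,a)$ at time $2i+1+s$.

Let $x_i$ denote the position in entry $i$ of $y$, and $a^*$ the number in entry $D+1$. Let $H$ be the distribution function of $B_1$ modulo $1$, regarded as a Lipschitz map of $\mathbb R/\mathbb Z$. Put
$$
\Xi=\big(H(e_1\cdot(x_i-x_{i-1}))\big)_{i=1}^{D},\qquad
\Xi'=\big(H(e_1\cdot(x_i-x_{i-1}))\big)_{i=D+3}^{2D+2}.
$$

*Step 3. The remaining coefficients.* Suppose first that the entries involved lie on the torus and that $x_0=z$ is a site of level $j$. Write $\tau=\tau(\Xi)$ and $l=l(\Xi')$.

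(a) Throughout period $D+1$ the drift is $u$. On $Q_{D+1}$ the cost is
$$
|x_{D+1}-z-r_ja^*e_1|+F(t,\mu),\qquad F(t,\mu)=\inf_c\int\operatorname{dist}\big(x,S(s,c)\big)\,\mu(dx).
$$
Here $c$ assigns a number $c_{z'}\in[0,1]$ to every site $z'$, and $S(s,c)$ is a union over all sites. A site $z'$ of level $j'$ contributes the point $z'+r_{j'}c_{z'}e_1$ if $s$ lies in a slot of level $j'$. Otherwise it contributes the whole segment $I_{z'}$.

(b) On $Q_{2D+3}$, where $w_j(\Xi)w_j(\Xi')>0$, the drift is $2^{-j}a^*(\chi_{\tau,l})_i\,e_1$ if $s$ lies in slot $i$. It is zero if $s$ lies in no slot.

(c) On $Q_{2D+4}$ the cost is
$$
-\varepsilon_j\,w_j(\Xi)\,w_j(\Xi')\,s_{\tau,l}\cos\Big(\frac{2\pi}{\varepsilon_j}\,e_1\cdot(x_{2D+4}-x_{2D+2})\Big).
$$
This is well defined because $1/\varepsilon_j$ is an integer.

There is no other drift, and no other cost apart from (5.2).

The function $F$ is bounded and 1-Lipschitz in $\mu$. It is Borel in $t$, since finitely supported rational $c$ suffice in the infimum. On each level, the expressions in (b) and (c) and the term $r_ja^*$ are Lipschitz in $y$, uniformly in $j$ and $t$. For (b) this uses the separation $2^{-j-1}$ of the supports. For (c) it uses $\varepsilon_j2^j\le1$ and the vanishing of $w_j$ on the boundaries of the cubes.

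These three expressions are also bounded by $Cj^{-2}$. By the separation of the levels, they remain Lipschitz when $z$ varies. Extend the drift and the costs, as functions of the entries that they involve, by McShane's formula. The resulting data have the stated form and satisfy Hypothesis 4.1.

*Step 4. Reduction to honest controls.* Given a control $(u,a,y)$ for the mean-field problem, let $(u,a,y')$ be an honest control with the same $u$ and $a$, and let $X'$ be its state. Put $Q=\bigcup_mQ_m$ and $\mathcal E=\int_Q|y_t-\hat y_t|dt$. For $t\in Q$,
$$
|y_t-y'_t|\le|y_t-\hat y_t|+|y_{t-2}-y'_{t-2}|+C|X_t-X'_t| .
$$
The noise is additive, so $|X_t-X'_t|\le C\int_{Q\cap[0,t]}|y_s-y'_s|ds$. Iterating over the finitely many periods and applying Gronwall's lemma gives, pathwise,
$$
\sup_t|X_t-X'_t|+\int_Q|y_t-y'_t|\,dt\le C\mathcal E .
$$
The expected costs other than (5.2) therefore differ by at most $C_2\mathbb E\mathcal E$, where $C_2$ does not depend on $\Lambda_0$. Take $\Lambda_0=C_2$. Then $V$ is the infimum over honest controls.

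For an honest control, $x_0=\xi$. The variables $\Xi$ and $\Xi'$ are functions of Brownian increments. They do not depend on the phase and are uniform on $\mathbb T^D$. The first is known before period $D+1$, and the second is independent of everything up to the end of that period.

Let $\bar a\in[0,1]^{k_j}$ consist of the averages of $a_t$ over the slots in $Q_{D+1}$. Where the weights are positive, (b) moves the state by $\frac12\varepsilon_j(\bar a\cdot\chi_{\tau,l})e_1$. The cosine in (c) is then $\cos(\pi\,\bar a\cdot\chi_{\tau,l})$. Given the history up to the end of period $D+1$, the expected cost from (c) is thus
$$
-\varepsilon_j\,\bar w\,w_j(\Xi)\,\Gamma_j\big(\bar a,\tau(\Xi)\big).\tag{5.3}
$$
The same formula holds for each honest agent in the $N$-agent problem.

*Step 5. A lower bound for $V$.* Define the static values
$$
\mathcal W_j=\min_{c\in[0,1]^{k_j}}\mathbb E\min_{a\in[0,1]^{k_j}}\Big\{\frac{r_j}{2k_j}|a-c|_1-\varepsilon_j\bar w\,w_j(\Xi)\,\Gamma_j(a,\tau(\Xi))\Big\}.\tag{5.4}
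$$
Since $r_j\ge64\varepsilon_j$ and $w_j(\Xi)$ is independent of $\tau(\Xi)$, Lemma 3.2(ii) gives
$$
\mathcal W_j\ge-\tfrac{11}{20}\,\varepsilon_j\bar w^2.\tag{5.5}
$$

Let $z$ be a site of level $j$, and let the phase of $t\in Q_{D+1}$ lie in a slot of that level. For every $c$,
$$
|X_t-z-r_ja_te_1|+\operatorname{dist}(X_t,S(s,c))\ge\operatorname{dist}(z+r_ja_te_1,S(s,c))=r_j|a_t-c_z| .
$$
Conditionally on $\xi=z$, the expectation of the right side is smallest when $c_z$ is a median of $a_t$. The least median $c_z(t)$ is deterministic and Borel in $t$. Let $\bar c_z$ be its vector of slot averages.

Each slot has length $1/(2k_j)$. By Jensen's inequality, the expected cost from (a) is at least
$$
\sum_j\ \sum_{z\text{ of level }j}P(\xi=z)\,\frac{r_j}{2k_j}\,\mathbb E\big[\,|\bar a-\bar c_z|_1\ \big|\ \xi=z\big].
$$
Adding (5.3), and using that $\Xi$ is independent of $\xi$, we obtain
$$
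V\ge\sum_jp_j\mathcal W_j.\tag{5.6}
$$

*Step 6. An upper bound for $V_N$.* An honest agent can *play* any word in $[0,1]^{k_j}$ chosen by the start of period $D+1$. In the first half of that period it returns to its site $z$. On $Q_{D+1}$ it takes $a_t$ continuous, equal to $0$ at phase $0$, equal to the $i$-th letter on slot $i$, and affine in between. It takes $u_t=r_j\dot a_te_1$, which is admissible because $2k_jr_j\le1$. Then $X_t=z+r_ja_te_1$, so the first cost in (a) vanishes.

For large $N$, let $j$ be the least level with $k_j^{n+1}\ge8N$. The agents act as follows.

* On a level $j'\ne j$, fix a minimizer $c$ in (5.4). Each agent plays a measurably chosen inner minimizer for its own $\Xi$.
* At a site of level $j$, the coordinator looks at the types $(i,o)$ of the agents who started there. If exactly one has index $i$, let $o_i$ be its bit. Otherwise let $o_i=0$. All agents of the site play the word $c$ given by Lemma 3.2(i).

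Bound $F(t,\mu^N_t)$ from above by inserting the current letters of these words $c$ into its infimum. Each level $j'\ne j$ then contributes at most $p_{j'}\mathcal W_{j'}$ to $J_N$. The agents of level $j$ contribute only (5.3).

Condition on the site and on $\Xi$ for one agent of level $j$. The probability that another agent has the same site and the same index is at most $2N/k_j^{n+1}\le1/4$. By Lemma 3.2(i), the conditional expectation of its reward $\Gamma_j$ is at least $\frac34\cdot\frac{19}{20}-\frac14\cdot\frac1{20}=\frac{14}{20}$. Therefore
$$
V_N\le\sum_{j'\ne j}p_{j'}\mathcal W_{j'}-\tfrac{14}{20}\,p_j\varepsilon_j\bar w^2 .
$$
We have $\varepsilon_j=k_j^{-1-2/D}$, $k_j\le CN^{1/(n+1)}$ and $j\le C\log N$. With (5.5) and (5.6) this gives
$$
V-V_N\ge\tfrac3{20}\,p_j\varepsilon_j\bar w^2\ge\frac{c}{(\log N)^2}\,N^{-\frac{1+2/D}{n+1}} .
$$
By the choice of $D$, the right side exceeds $N^{-\alpha}$ for all large $N$. $\square$

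**Remark 5.1.** The degenerate noise of this example does not by itself cause the slower rate. The horizon splits into finitely many intervals, on each of which either $\sigma=0$, or $\sigma$ is constant and $b=h=0$. Every problem with this structure that satisfies Hypothesis 4.1 and has no delayed arguments obeys $|V-V_N|\le CN^{-1/n}$. Here $C$ also depends on the number of intervals.

To see this, we use a simple form of the lifting and recoupling arguments of [5, 18]. Freeze a realization of a controlled $N$-agent system. At the start $t$ of each noiseless interval, a single agent uses $\vartheta$ to draw a uniform index $I$ such that $(X_t,X^I_t)$ couples $P_{X_t}$ and $\mu^N_t$ optimally. It then copies the frozen control of agent $I$. By Gronwall's lemma, the coupling cost grows by at most a constant factor on that interval.

Across a noisy interval, $W_1(P_{X_t},\mu^N_t)$ grows by at most the distance between the final empirical measure and the Gaussian convolution of the initial one. These distances, and $W_1(P_{\xi_0},\mu^N_0)$, have mean at most $C\rho$ by Lemma 2.1. So $V$ is at most the realized cost plus an error of mean at most $C\rho$, and $V\le V_N+C\rho$. Lemma 4.1 gives the other inequality.

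**Remark 5.2.** In Theorem 5.2, the ratio $T/\delta$ and the dimension of $U$ grow as $\alpha$ decreases to $1/(n+1)$. We have not determined the best exponent for a fixed ratio $T/\delta$. For general diffusion coefficients, the two theorems place the best exponent in $[1/(n+2),\,1/(n+1)]$, and we leave its value open.
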